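# The Consistency Threshold for Least Squares Estimation Using Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the number $n$ of experts may grow with the sample size $N$ in the least squares estimator of Zeevi, Meir and Maiorov. This estimator is not truncated. It has bounded gate parameters, and expert intercepts of size up to $e^{3dn(1+o(1))}$. Let the inputs be uniform on $[-1,1]^d$ with $d\ge2$, let the noise be Gaussian, and take $n=\lceil N^\alpha\rceil$ with $0<\alpha<1$. Although the model has only $2n(d+1)$ parameters, the estimator is consistent for every square integrable target if and only if $\alpha\le1/(2d)$. Up to this threshold we prove a finite sample error bound. Beyond it we construct a fixed target for which the error of every approximate minimizer diverges along a subsequence. For $r<d/2$ and $\alpha$ in an explicit interval above the threshold, the target lies in the Sobolev class $W_2^r$. If the noise level may also be zero, the best uniform rate for the squared error over $W_2^r$ has exponent $\min\{2r/(2r+d),\,r/d^2\}$.

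**Keywords:** Mixture of Experts, Estimation Error, Consistency, Lower Bounds.

## I. Introduction

The Mixture of Experts Model (MEM) of Jacobs *et al.* [11] averages simple regressors, with weights supplied by a softmax gate. Zeevi, Meir and Maiorov [21] studied its least squares estimator. They obtained the approximation rate $n^{-r/d}$ on Sobolev classes, using bounded gate parameters and exponentially large experts. For fixed $n$, and under nondegeneracy assumptions, they added a stochastic term of order $1/N$. They left open how $n$ may grow with $N$, whether a finite sample bound is available, and how far the bound on the experts can be reduced.

This paper answers these three questions for the uniform design. A count of parameters suggests a squared error of order

$$n^{-2r/d}+\frac{n\log N}{N}. \tag{1}$$

We prove such a bound when $N\ge C(n/\log n)^{2d}\log N$. We then show that the exponent $2d$ cannot be lowered: for $N=n^\beta$ with any $1<\beta<2d$, the estimator is not even consistent on $L_2$.

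The exponent comes from the freedom to align the gates. With all gate vectors on the main diagonal, the model reproduces polynomials of degree $m\asymp n/\log n$ in $x_1+\dots+x_d$. Such a polynomial can concentrate in a corner of the cube of volume $m^{-2d}$. The difficulty is to show that noisy data *force* this behavior on a nonconvex estimator. To do so we locate the highest degree available to the model within a relative error that is polynomially small. We then use a target that oscillates slightly faster than this degree permits. The model can follow it, but only by becoming large where there are no data.

The closest earlier work concerns linear spaces. Polynomials bounded on a sparse grid can be exponentially large near an endpoint [5], [1]. Random least squares in a space of dimension $n$ is stable once $N/\log N$ exceeds a multiple of the supremum of the inverse Christoffel function [4]. For downward closed polynomial spaces on the cube, this supremum is at most $n^2$ in every dimension [3]. The customary protection against instability is to truncate the estimate [8]. For the MEM, rates with a fixed number of experts appear in [15], and recent oracle inequalities in other settings appear in [7], [10]. We know of no earlier determination of the threshold for the estimator of [21].

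Section II fixes the setting, and Section III states the theorems. Section IV applies them to the choice of $n$, and Section V discusses their limits. The proofs of the theorems are in the Appendix.

## II. Definitions, Notation and Problem Statement

Let $\nu$ be the uniform probability measure on $I^d=[-1,1]^d$, and let $\|\cdot\|$ be the norm of $L_2=L_2(\nu)$. We observe

$$Y_t=f(X_t)+\varepsilon_t,\qquad t=1,\dots,N,$$

where the $X_t\sim\nu$ and the $\varepsilon_t\sim N(0,\sigma^2)$ are all independent. We take $0\le\sigma\le1$; another fixed upper bound would only change constants. Write $\|g\|_N^2=N^{-1}\sum_t g(X_t)^2$, with inner product $\langle\cdot,\cdot\rangle_N$. For an integer $r\ge1$, the ball $W_2^r(L)$ is defined by $\sum_{|\mathbf k|\le r}\|D^{\mathbf k}f\|\le L$. The ball $W_\infty^r(L)$ is defined likewise with the supremum norm.

Fix $c_0\ge0$. For $B\ge4$, let $\mathcal H_n(B)$ consist of the functions

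$$h(x)=\frac{\sum_{j=1}^n e^{a_j\cdot x+b_j}(c_j+v_j\cdot x)}{\sum_{j=1}^n e^{a_j\cdot x+b_j}},\qquad \|a_j\|_\infty\le1,\quad |b_j|\le1,\quad \|v_j\|_\infty\le c_0,\quad |c_j|\le B .$$

The class of [21, (7)–(8)] is $\mathcal H_n=\mathcal H_n(B_n)$, where $\log B_n\sim3dn$.

*Definition 1:* The *effective degree* $m=m(B)$ is the largest integer with $m!\,(4/d)^m\le B$.

Thus $m\sim\log B/\log\log B$. For $B=B_n$ we have $m\sim3dn/\log n$.

*Definition 2:* An *exact least squares estimator* is a measurable choice of a minimizer of $N^{-1}\sum_t(Y_t-h(X_t))^2$ over the class. An *approximate* one may exceed the minimum by at most $n\log N/N$. Either is denoted by $\hat f$.

The letters $c,C$ denote positive constants that do not depend on $n$, $N$, $B$ or $\sigma$.

## III. Main Results

### A. Degree of Approximation Results

We first identify the size of the experts that the approximation rate requires.

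**Theorem 1:** Let $d,r\ge1$, and put $E(n,B)=\sup_{f\in W_2^r(L)}\inf_{h\in\mathcal H_n(B)}\|f-h\|$.

(a) If $B\ge\exp(2n^{1/d}\log n)$, then $E(n,B)\le Cn^{-r/d}$.

(b) For all $n$ and $B$, $E(n,B)\ge c\,m(B)^{-r}$.

*Remark 1:* The least $\log B$ compatible with the rate $n^{-r/d}$ therefore has order $n^{1/d}\log n$. For $d\ge2$ this is far below $\log B_n$. For $d=1$ it is above $\log B_n$, so $\mathcal H_n$ does not attain the rate $n^{-r}$. From now on $d\ge2$.

### B. Total Error Bounds

**Theorem 2:** There is a constant $C$ with the following property. Suppose that $n\le N$, $N\ge C$ and $N\ge Cm^{2d}\log N$. Then there is an event $\mathcal E$, determined by the inputs, with $\mathbb P(\mathcal E)\ge1-2/N$, such that every approximate least squares estimator over $\mathcal H_n(B)$ satisfies

$$\mathbb E\big[\|f-\hat f\|^2\,\mathbf 1_{\mathcal E}\big]\le C\Big\{\inf_{h\in\mathcal H_n(B)}\|f-h\|^2+(1+\|f\|^2)\frac{n\log N}{N}\Big\}$$

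for every $f\in L_2$.

For $B=B_n$ and $f\in W_2^r(L)$, this gives (1) on $\mathcal E$. No assumption on the uniqueness or nondegeneracy of the best approximation is needed.

### C. Lower Bounds

The next theorem is the main result.

**Theorem 3:** Let $n=\lceil N^\alpha\rceil$ with $1/(2d)<\alpha<1$. There are a function $f\in L_2$, a constant $c>0$ and sample sizes $N_1<N_2<\cdots$ such that, for every $\sigma\in[0,1]$ and every approximate least squares estimator over $\mathcal H_n$,

$$\mathbb P\{\|f-\hat f\|\ge N^c\}\to1\qquad\text{along }N=N_i .$$

If $1\le r<d/2$ and

$$\frac1{2d}<\alpha<\min\Big\{\frac3{4d+1},\ \frac{2(d-r)}{d(2d+1)}\Big\}, \tag{2}$$

then $f$ may be chosen in $W_2^r(L)$. The interval (2) is nonempty.

Without noise, the failure occurs at every degree of smoothness.

**Theorem 4:** Let $r\ge1$, $\epsilon>0$, $\sigma=0$, and $N^{1/(2d)+\epsilon}\le n<N/(2d+2)$. There are targets $f=f_{n,N}\in W_\infty^r(L)$ such that every exact least squares estimator over $\mathcal H_n$ satisfies

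$$\mathbb P\{\|f-\hat f\|\ge\exp(N^{\epsilon/2})\}\to1\qquad(N\to\infty).$$

*Remark 2:* These results do not contradict [21, Theorem 2], where $n$ is fixed. They also do not contradict the suggestion there that $n=N^{1-\epsilon}$ is admissible when the sum of the absolute coefficients is $O(\log N)$. By Theorem 1(b), however, that restriction with bounded gates leaves a worst case error no smaller than $c(\log\log N)^{-r}$.

## IV. Choosing the Number of Experts

**Corollary 1:** Let $n=\lceil N^\alpha\rceil$ with $0<\alpha<1$. An approximate least squares estimator over $\mathcal H_n$ satisfies $\|f-\hat f\|\to0$ in probability for every $f\in L_2$ if and only if $\alpha\le1/(2d)$.

*Proof.* If $\alpha\le1/(2d)$, then $m^{2d}\log N=o(N)$, so Theorem 2 applies. Its first term tends to zero by Theorem 1(a) and the density of smooth functions in $L_2$. Theorem 3 gives the converse. □

Call $\gamma$ *attainable* if, for some choice $n(N)<N/(2d+2)$, an exact least squares estimator over $\mathcal H_n$ satisfies $\mathbb P\{\|f-\hat f\|^2>N^{-\gamma}\}\to0$ uniformly in $f\in W_2^r(L)$ and $\sigma\in[0,1]$.

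**Corollary 2:** The supremum of the attainable exponents is $\min\{2r/(2r+d),\,r/d^2\}$.

*Proof.* Theorems 1 and 2, with $n\asymp N^{\min\{d/(2r+d),\,1/(2d)\}}$, attain every smaller exponent.

Conversely, let $\gamma$ be attainable. The minimax bound of Stone [18] gives $\gamma\le2r/(2r+d)<1$, so it remains to treat $r<d^2$. By Theorem 4, for each $\epsilon>0$ we eventually have $n\le N^{1/(2d)+\epsilon}$. By Lemma 3(c) in the Appendix, $\mathcal H_n$ lies within $N^{-2}$ of a class of pseudo-dimension at most $Cn\log N$. A class of pseudo-dimension $D$ cannot approximate $W_2^r(L)$ better than $cD^{-r/d}$ [14]. Hence some target has error at least $c(n\log N)^{-r/d}-N^{-2}$. Letting $\epsilon\to0$ gives $\gamma\le r/d^2$. □

*Remark 3:* At the values of $n$ in Theorem 3, no penalty with values in $[0,n\log N/N]$ prevents divergence, since the penalized minimizer is an approximate least squares estimator. A smaller box does help. With $B=\exp(2n^{1/d}\log n)$ we have $m\le Cn^{1/d}$, and Theorem 2 applies as soon as $N\ge Cn^2\log N$. This gives the minimax rate in probability, up to a logarithm, for $r>d/2$.

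## V. Discussion

The exponential bound on the experts in [21] is harmless when $n$ is fixed. When $n$ grows, it makes the sample size needed for consistency on $L_2$ equal to $n^{2d+o(1)}$.

The lower bounds concern the untruncated estimator. The targets constructed in Theorem 3 are unbounded, and the exponent $r/d^2$ in Corollary 2 uses the noiseless case. We have not determined the threshold when the noise variance is fixed and positive and the target is bounded, or has smoothness $r\ge d/2$. It may be larger in those cases.

## Appendix

## I. Proof of Approximation Bounds

### A. Preliminaries

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kinds. Write $\|F\|_\varrho=\max_{|u|\le\varrho}|F(u)|$. We use the following classical facts (see [6]).

- If $\deg p\le M$ and $\|p\|_\varrho\le1$, then $|p(u)|\le T_M(|u|/\varrho)$ for $|u|\ge\varrho$. Also $\frac12e^{My}\le T_M(\cosh y)\le e^{My}$ for $y\ge0$.
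- If $\deg p\le M$ and $|p|\le1$ on $[-1,1]$, then on that interval $|p^{(j)}(u)|\le T_M^{(j)}(1)\le M^{2j}$ and $|p^{(j)}(u)|\le C_j(M/\sqrt{1-u^2})^j$.
- The Lagrange polynomials at the zeros of $T_k$ are bounded by $\sqrt2$ on $[-1,1]$.
- A polynomial of degree at most $M$ on $I^d$ satisfies $\|p\|_\infty\le(M+1)^d\|p\|$.
- A function that is analytic and bounded by $C$ on a fixed complex neighborhood of $I^d$ is within $C'e^{-K}$ of a polynomial of degree at most $C'K$.

Fix $\Lambda\in\{1,d\}$. Let $\lambda_1,\dots,\lambda_k$ be the zeros of $T_k(\lambda/\Lambda)$, and put

$$\omega(\lambda)=\prod_j(\lambda-\lambda_j),\qquad V_k=\operatorname{span}\{e^{\lambda_1u},\dots,e^{\lambda_ku}\}.$$

**Lemma 1:** Let $u_1,\dots,u_k\in[-1,1]$ be distinct, with Lagrange polynomials $\ell_i$. Every $F$ has a unique interpolant $\mathcal IF\in V_k$ at these nodes.

(a) We have $\mathcal IF=\sum_iF(u_i)\ell_iG_i$, where $G_i(u)=\int e^{\lambda(u-u_i)}\mu_i(d\lambda)$ for a probability measure $\mu_i$ on $[-\Lambda,\Lambda]$.

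Suppose now that the nodes are the zeros of $T_k(u/\varrho)$, where $\frac12\le\varrho\le1$.

(b) Each coefficient of $\mathcal IF$ in the basis $e^{\lambda_ju}$ has modulus at most $Ck!\,(4/(\Lambda\varrho))^k\|F\|_\varrho$.

(c) For smooth $F$, $\ \|F-\mathcal IF\|_\varrho\le C(\varrho/2)^k\|\omega(\partial)F\|_\varrho/k!$.

(d) Let $k$ be large and $k^{1/3}\le K\le k/2$. If $F$ is a polynomial of degree at most $k-K$, then $\|F-\mathcal IF\|_\varrho\le e^{-K}\|F\|_\varrho$.

**Lemma 2:** For $h\in\mathcal H_n(B)$ and every integer $K\ge1$, there is a polynomial $p$ of total degree at most $m+CK$ with

$$\|h-p\|_\infty\le C(m+K)^{3d}e^{-K}(1+\|h\|).$$

It is essential below that the coefficient of $m$ in this degree is exactly one.

### B. Proof of Theorem 1

(a) We may assume that $n$ is large. As in [21], we reproduce a polynomial. Let $k=\lfloor n^{1/d}\rfloor$ and $\Lambda=\varrho=1$. Take the points of $\{\lambda_1,\dots,\lambda_k\}^d$ as gate vectors, with repetitions to make $n$ in all. Put $Q=n^{-1}\sum_je^{a_j\cdot x}$, and let $\tilde Q$ be its Taylor polynomial of degree $\lfloor k/4\rfloor$.

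By Jackson's theorem there is $p$ of degree at most $k/4$ with $\|f-p\|\le Ck^{-r}$. It satisfies $\|p\|_\infty\le Ck^d$. Apply $\mathcal I$ to $p\tilde Q$ in each variable, and call the result $P$. Since $\mathcal I$ has norm at most $Ck$, Lemma 1(d) gives $\|P/Q-p\|_\infty\le Ce^{-ck}$. By Lemma 1(b), the function $P/Q$ is a mixture with constant experts bounded by

$$Cnk^d(k!\,4^k)^d\le\exp(2n^{1/d}\log n).$$

(b) By monotonicity in $B$ we may assume that $m$ is large. A best approximant $h$ has $\|h\|\le2\|f\|$. By Lemma 2 with $K=m$, it is within $Ce^{-m/2}$ of a polynomial of degree $Cm$. The Kolmogorov width of $W_2^r(L)$ in dimension $Cm^d$ is at least $cm^{-r}$ [6], which gives the claim. □

### C. Proof of Lemmas

**Proof of Lemma 1.** For $\lambda,u\in\mathbb R^k$, let $W=U\operatorname{diag}(\lambda)U^*$, where $U$ is a Haar distributed unitary matrix. Put $H_k(\lambda,u)=\mathbb E\exp\sum_iu_iW_{ii}$. The Harish-Chandra–Itzykson–Zuber formula [9], [12] states that

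$$\det[e^{\lambda_ju_i}]=\frac{\prod_{i<j}(\lambda_j-\lambda_i)(u_j-u_i)}{1!\,2!\cdots(k-1)!}\,H_k(\lambda,u). \tag{3}$$

The determinant is therefore nonzero. Cramer's rule gives (a), where $\mu_i$ is the law of $W_{ii}$ after reweighting by $\exp\sum_lu_lW_{ll}$.

For $\lambda\in[-d,d]^k$ and $u\in[-1,1]^k$, deleting one entry from each list changes $H$ by a factor between $e^{-3d}$ and $e^{3d}$. Indeed, dropping the term $u_iW_{ii}$ costs a factor of at most $e^{d}$. The remaining principal submatrix has a unitarily invariant law, and its eigenvalues interlace $\lambda$. The shortened list interlaces $\lambda$ as well. The two sorted lists are thus within $2d$ in $\ell_1$, and exchanging them costs at most $e^{2d}$.

Let $\psi(u)=\prod_i(u-u_i)$. By (3) and the last paragraph, the entries of the inverse of $[e^{\lambda_ju_i}]$ are bounded by $C(k-1)!/|\omega'(\lambda_j)\psi'(u_i)|$. At Chebyshev nodes,

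$$|\omega'(\lambda_j)|\ge k(\Lambda/2)^{k-1},\qquad|\psi'(u_i)|\ge k(\varrho/2)^{k-1}.$$

This proves (b).

For (c), let $e_\lambda(u)=e^{\lambda u}$, where $|\lambda|\le\Lambda$ and $\omega(\lambda)\ne0$. Its interpolation error is a quotient of determinants of orders $k+1$ and $k$. Hence

$$(e_\lambda-\mathcal Ie_\lambda)(u)=\Theta\,\omega(\lambda)\psi(u)/k!,\qquad e^{-3d}\le\Theta\le e^{3d}.$$

Given $u\in[-\varrho,\varrho]$ that is not a node, choose $\xi$ so that $F-\mathcal IF-\xi(e_\lambda-\mathcal Ie_\lambda)$ vanishes at $u$. This function has $k+1$ zeros. Apply Rolle's theorem successively with the operators $\partial-\lambda_j=e^{\lambda_ju}\partial e^{-\lambda_ju}$. We obtain $v\in[-\varrho,\varrho]$ with $\omega(\partial)F(v)=\xi\omega(\lambda)e^{\lambda v}$. Since $\|\psi\|_\varrho\le2(\varrho/2)^k$, part (c) follows.

For (d), take $K$ to be an integer and $\|F\|_\varrho=1$. The zeros of $\omega$ are symmetric, so $\omega(z)=\sum_i\omega_iz^{k-2i}$ with $|\omega_i|\le(d^2k)^i/i!$. The derivatives of $T_{k-K}$ have all their zeros in $[-1,1]$. Markov's inequality therefore gives

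$$\|F^{(k-2i)}\|_\varrho\le(2/\varrho)^k(k-K)!\,\frac{4^i}{(2i-K)!}\qquad(2i\ge K),$$

and the terms with $2i<K$ vanish. Use $1/(2i-K)!\le y^{K-2i}e^y$ with $y=k^{1/3}$. Part (c) then bounds the error by

$$C(k/2)^{-K}y^K\exp(y+4d^2k/y^2)\le C(2k^{-2/3})^Ke^{Ck^{1/3}}\le e^{-K}.\qquad\square$$

**Proof of Lemma 2.** Divide the numerator and denominator of $h$ by $n$. Write $h=(P+P')/Q$, where $P$ contains the intercepts $c_j$ and $P'$ contains the slopes $v_j$. On the set $|\operatorname{Re}x_i|\le2$, $|\operatorname{Im}x_i|\le1/d$, we have $\operatorname{Re}Q\ge c$ and $|Q|+|P'|\le C$. In particular, $\|P\|_\infty\le C(1+\|h\|_\infty)$.

Let $\mathcal I_k$ be the operator of Lemma 1 with $\Lambda=\varrho=1$. Put $\mathcal I_0=0$ and $\Delta_k=\mathcal I_{k+1}-\mathcal I_k$. By Lemma 1(c), $|\Delta_ke^{au}|\le C4^{-k}/k!$ for $|a|,|u|\le1$. Expand

$$P=\sum_{\mathbf k\in\mathbb Z_+^d}(\Delta_{k_1}\otimes\cdots\otimes\Delta_{k_d})P .$$

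By the multinomial theorem, the terms with $|\mathbf k|=j$ contribute at most $CB(d/4)^j/j!$. Since $B<(m+1)!\,(4/d)^{m+1}$, those with $|\mathbf k|>m+K$ contribute at most $Ce^{-K}$ in total.

By Lemma 1(a), the remaining part is a sum of at most $C(m+K)^{2d}$ products. Each consists of a value of $P$, a polynomial of total degree at most $m+K$ that is bounded by $C$, and $d$ factors of the type $G_i$. The product of these last factors, divided by $Q$, is analytic and bounded on the above neighborhood. The same holds for $P'/Q$. Replacing them by polynomials of degree $CK$ gives

$$\|h-p\|_\infty\le C(m+K)^{2d}e^{-K}(1+\|h\|_\infty).$$

Taking $K=m+C$ first shows that $\|h\|_\infty\le Cm^d(1+\|h\|)$. Substituting this bound proves the lemma. □

## II. Proof of Theorem 2

The next lemma uses the standard method of polynomial replacement and sign counting, as in [13].

**Lemma 3:** Suppose that $N\ge2$, $n\le N$ and $\log B\le N^2$, and fix $f\in L_2$.

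(a) Conditionally on the inputs, an approximate least squares estimator satisfies

$$\mathbb E_\varepsilon\|\hat f-f\|_N^2\le C\min_h\|h-f\|_N^2+Cn\log N/N .$$

(b) With probability at least $1-1/N$, every $h\in\mathcal H_n(B)$ satisfies

$$\nu\{|h-f|>3\}\le2\|h-f\|_N^2+Cn\log N/N .$$

(c) The class $\mathcal H_n(B)$ is uniformly within $N^{-2}$ of a class of pseudo-dimension at most $Cn\log N$.

*Proof.* Replace the exponential by its Taylor polynomial of degree $CN^2$. This turns $h$ into a function $\tilde h$ with positive denominator and $\|h-\tilde h\|_\infty\le N^{-2}$. The sign of $\tilde h(x)-y$ is the sign of a polynomial of degree $CN^2$ in the $D=2n(d+1)$ parameters. By Warren's theorem [20], $M$ such polynomials have at most $(CN^2M)^D$ sign vectors. This gives (c).

The relative deviation inequality [19], [2] concerns a family of sets with growth function $S$. It states that, with probability at least $1-1/N$, the measure of each set is at most twice its empirical measure plus $C\log(NS(2N))/N$. Applying it to the sets $\{|\tilde h-f|>2\}$ gives (b).

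For (a), let $h_0$ attain $e_0=\min_h\|h-f\|_N$. We have $\|\hat f-f\|_N\le e_0+2\|\varepsilon\|_N+(n\log N/N)^{1/2}$, which settles the case $e_0\ge1$. Let $e_0<1$. By a fourth moment bound, the event $\|\varepsilon\|_N>N$ contributes $O(N^{-2})$. Outside this event, $\|\hat f-f\|_N\le4N$.

At each input, use thresholds with spacing $N^{-2}$. The sign count gives a $3N^{-2}$-net $\mathcal G$ of $\{h:\|h-f\|_N\le4N\}$ with $\log|\mathcal G|\le Cn\log N$. Therefore

$$Z=\max_{g\in\mathcal G}\frac{|\langle\varepsilon,g-h_0\rangle_N|}{\|g-h_0\|_N}\qquad(0/0=0)$$

satisfies $\mathbb EZ^2\le Cn\log N/N$. Comparing the empirical risks of $\hat f$ and $h_0$ yields

$$\|\hat f-f\|_N^2\le e_0^2+2Z\big(\|\hat f-f\|_N+e_0+3N^{-2}\big)+Cn\log N/N,$$

and (a) follows. □

**Proof of Theorem 2.** Take $K=m+\lceil C\log N\rceil$ in Lemma 2. Each $h$ is then within $(1+\|h\|)/N$ of a polynomial of degree at most $M=C(m+\log N)$.

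By [4, Theorem 1], if a linear space satisfies $\|p\|_\infty^2\le c(N/\log N)\|p\|^2$, then $\|p\|^2\le2\|p\|_N^2$ holds throughout the space with probability at least $1-2/N$. Our hypothesis ensures that $(M+1)^{2d}\le cN/\log N$. Let $\mathcal E$ be the resulting event.

Let $h_0$ be a best $L_2$ approximant, so that $\|h_0\|\le2\|f\|$. On $\mathcal E$,

$$\|\hat f-h_0\|\le\sqrt2\,\|\hat f-h_0\|_N+\frac3N\big(2+4\|f\|+\|\hat f-h_0\|\big).$$

Absorb the last term on the left. The theorem follows from Lemma 3(a) and the identity $\mathbb E\|f-h_0\|_N^2=\|f-h_0\|^2$. □

## III. Proof of Lower Bounds

### A. Preliminaries

Write $\bar x=(x_1+\dots+x_d)/d$. Under $\nu$, the density of $\bar x$ at $u$ is at most $C(1-|u|)^{d-1}$.

Take $\Lambda=d$ and $k\le n$. Extend $\lambda_1,\dots,\lambda_k$ to a list of length $n$ by repetition, and put $Q(u)=n^{-1}\sum_{j\le n}e^{\lambda_ju}$. Use the gate vectors $a_j=(\lambda_j/d)(1,\dots,1)$. For $P\in V_k$, Lemma 1(b) shows that

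$$Cn\,k!\,\big(4/(d\varrho)\big)^k\|P\|_\varrho\le B_n\quad\Longrightarrow\quad P(\bar x)/Q(\bar x)\in\mathcal H_n. \tag{4}$$

We now choose the scales for Theorem 3. The assertion about $L_2$ is treated as the case $r=0$. Put $\beta=1/\alpha$, so that $N=m^{\beta+o(1)}$ and $n=m^{1+o(1)}$, and let

$$s_*=\frac{2d-\beta}{2d-1}\in(0,1).$$

We will choose $s<s_*$ close to $s_*$, an exponent $t$ with

$$0<t<\min\{2/3,\ 2s,\ 2-2s\}, \tag{5}$$

and finally a small $\epsilon>0$. Set

$$\delta=m^{2s-2},\quad R=m\sqrt\delta,\quad\kappa=m^{-t},\quad\theta=\sqrt{\delta/\kappa},\quad K=\lceil m^{1-t-\epsilon}\rceil,\quad A=m^{-r-\epsilon}\theta^{r-d}.$$

Write $a\ll b$ if $a/b$ is bounded by a negative power of $m$. Then (5) and $s<s_*$ give

$$N\delta^d\ll R,\qquad\sqrt\delta\ll\theta\ll1,\qquad\max\{m^{1/3},\,m\delta,\,1/\theta\}\ll K\ll\kappa m. \tag{6}$$

*Case I: $s_*>1/3$.* Condition (2) excludes this case, so $r=0$. Choose $t$ between $1-s_*$ and $\min\{2/3,2s_*,2-2s_*\}$. Since $\beta-2d+2ds_*=s_*$, for $s$ close to $s_*$ and $\epsilon$ small we get

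$$A\gg1,\qquad A^2\theta^{4d}\kappa^{d-1}N/n=m^{\beta-2d+2ds+t-1-2\epsilon+o(1)}\gg1. \tag{7}$$

*Case II: $s_*\le1/3$.* Choose $t$ slightly above $2s_*(d-1)/d$, and then $s$ close to $s_*$. The exponent $\beta+d(s-2+t/2)$ is then positive. The exponent of $A$ is close to $\beta(d-r)/d-d$. This exceeds $1/2$, by (2) when $r\ge1$, and because $\beta\ge(4d+1)/3$ when $r=0$. Thus

$$N(\theta/m)^d\gg1,\qquad A^2\gg n. \tag{8}$$

With $q=\lfloor1/(8\theta)\rfloor$, define

$$w(u)=A\,T_{m-4K}\Big(\frac u{1-\delta}\Big)E(u),\qquad E(u)=\big(U_{q-1}(u)/q\big)^{2d}.$$

For large $N$ we have $\deg w\le m-3K$ and $\|w\|_{1-\delta}\le A$, while $|w|\le Ae^{2R}$ on $[-1,1]$. Also $E(u)\ge c$ for $\cos4\theta\le u\le1$.

Let $\zeta$ be a smooth cutoff that equals $1$ for $|u|\le1-3\delta$, vanishes for $|u|\ge1-2\delta$, and satisfies $|\zeta^{(j)}|\le C_j\delta^{-j}$. Put $\varphi_N(x)=(\zeta w)(\bar x)$. For $y=1-|u|$ we have $|U_{q-1}(u)/q|\le C\min\{1,\theta/\sqrt y\}$. The derivative bounds of Appendix I-A now give

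$$\|\varphi_N\|_{W_2^r}^2\le CA^2\int_0^1\Big(\frac{m^2}y\Big)^r\min\Big\{1,\frac{\theta^2}y\Big\}^{2d-r}y^{d-1}\,dy\le CA^2m^{2r}\theta^{2(d-r)}=Cm^{-2\epsilon}. \tag{9}$$

Let $g$ be a fixed $C^\infty$ function that vanishes near $\pm1$, and put $f_0(x)=g(\bar x)+\varphi_N(x)$. We also regard $f_0$ as a function of $\bar x$. The next two lemmas say that the model can fit $f_0$ on the sample, and that every such fit has a large error.

**Lemma 4:** With probability tending to one, some $h\in\mathcal H_n$ satisfies $\|h-f_0\|_N\le1/N$.

**Lemma 5:** There is $c_1>0$, independent of $g$, such that the following holds with probability tending to one. Every $h\in\mathcal H_n$ with $\|h-f_0\|_N^2\le n\log^2N/N$ satisfies $\|h-f_0\|\ge N^{c_1}$.

### B. Proof of the Main Theorem

Put $N_0=1$ and choose the $N_i$ inductively. By (9), we can require

$$\|\varphi_{N_i}\|_{W_2^r}\le2^{-i}\min\{L,N_{i-1}^{-2}\}.$$

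We also require that Lemmas 4 and 5, with $g(\bar x)=\sum_{j<i}\varphi_{N_j}(x)$, hold with probability at least $1-1/i$. Let $f=\sum_i\varphi_{N_i}$, which belongs to $W_2^r(L)$.

At $N=N_i$ we have $\|f-f_0\|\le N^{-2}$. Hence $\|f-f_0\|_N\le1/N$ with probability tending to one. Lemma 4, Lemma 3(a) and Markov's inequality give $\|\hat f-f_0\|_N^2\le n\log^2N/N$ with probability tending to one. Lemma 5 then yields $\|\hat f-f\|\ge N^{c_1}-N^{-2}$.

Finally, (2) is nonempty when $4r<2d-1$. For integers this is the condition $r<d/2$. □

### C. Proof of Lemmas

**Proof of Lemma 4.** Take $k=m-K$, which is at most $n$ for large $N$. Approximate $g$ within $N^{-2}$ by a polynomial of degree at most $m/2$, and approximate $Q$ by its Taylor polynomial of degree $K$. Lemma 1(d), with $\varrho=1-\delta$, then gives $P_1\in V_k$ with

$$\|P_1/Q-g-w\|_{1-\delta}\le CN^{-2}.$$

In particular $\|P_1\|_{1-\delta}\le CA$. By Lemma 1(a), $|P_1|\le m^Ce^{2R}$ on $[-1,1]$.

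It remains to correct $P_1$ at the sample points near the two corners. Let $S$ be the set of values $\bar X_i$ with modulus greater than $1-100\delta$, and let $J=|S|$. Since $\mathbb EJ\le CN\delta^d\ll R$, with probability tending to one we have $J\le R/\log^2m$. With probability tending to one, all the values $\bar X_i$ are also at least $N^{-3}$ apart.

Use as interpolation nodes the set $S$ together with the zeros of $T_{k-J}(u/(1-100\delta))$. For $z\in S$ with $|z|>1-3\delta$, let $v_z\in V_k$ equal $1$ at $z$ and $0$ at the other nodes. By Lemma 1(a),

$$\|v_z\|_{1-100\delta}\le\frac{C(2N^3)^J}{T_{k-J}(1+97\delta)}\le e^{-5R}.$$

Define

$$P=P_1+\sum_{z\in S,\ |z|>1-3\delta}\big(f_0(z)Q(z)-P_1(z)\big)v_z .$$

For $|u|\le1-100\delta$, the correction is at most $e^{-R}$. It vanishes at the sample values with $1-100\delta<|u|\le1-3\delta$. At all remaining sample values, $P/Q=f_0$. Hence $\|P/Q-f_0\|_N\le1/N$.

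To check membership in $\mathcal H_n$, apply (4) with $\varrho=1-100\delta$. We have $\|P\|_\varrho\le CA$ and $\varrho^{-k}\le e^{200m\delta}\le e^K$. On the other hand,

$$B_n\ge m!\,(4/d)^m\ge k!\,(4/d)^k(4k/d)^K .$$

The hypothesis of (4) therefore holds for large $N$. □

**Proof of Lemma 5.** Suppose that $h$ satisfies the empirical bound and that $\|h-f_0\|<N^{c_1}$, where $c_1\le1$. By Lemma 2, there is a polynomial $p$ of degree at most $M=m+CK$ with $\|h-p\|_\infty=o(1)$ and $\|p\|_\infty\le m^C$.

*Step 1: the target oscillates too fast.* Let $\Gamma$ be the set of $\gamma\in\mathbb R^d$ with $\sum_i\gamma_i=0$ and $|\gamma_i|\le\sqrt\delta/2$. For $\gamma\in\Gamma$, consider the curve

$$x_i(\phi)=\cos(\phi+\gamma_i),\qquad\theta\le\phi\le2\theta.$$

Along it, $p$ is a trigonometric polynomial in $\phi$ of degree at most $M$, with coefficients bounded by $m^C$.

Write $d^{-1}\sum_je^{\mathrm i\gamma_j}=\varrho e^{\mathrm i\gamma_0}$. Then $1-\delta/8\le\varrho\le1$ and $|\gamma_0|\le\sqrt\delta/2$. Thus

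$$\frac{\bar x}{1-\delta}=b\cos(\phi+\gamma_0),\qquad1+\delta/2\le b\le1+2\delta .$$

On the curve, $1-\bar x\asymp\theta^2$, so $g=0$, $\zeta=1$ and $E\ge c$. Hence $f_0=AE\cos\Phi$, where $\Phi=(m-4K)\arccos(b\cos(\phi+\gamma_0))$. Differentiating,

$$\Phi'=(m-4K)\Big(1-\frac{b^2-1}{b^2\sin^2(\phi+\gamma_0)}\Big)^{-1/2}.$$

The fraction has order $\delta/\theta^2=\kappa$. Since $K\ll\kappa m$, it follows that

$$\Phi'-M\ge c\kappa m,\qquad|\Phi^{(j)}|\le C_j\kappa m\,\theta^{1-j}\quad(j\ge2).$$

Let $\chi\ge0$ be a fixed nonzero smooth function supported in $[1,2]$. For every $j$ and every $|l|\le M$, repeated integration by parts gives

$$\Big|\int\chi(\phi/\theta)e^{\mathrm i(\Phi+l\phi)}\,d\phi\Big|\le C_j\theta(\kappa m\theta)^{-j}.$$

By (6), $\kappa m\theta\gg1$. Taking $j$ large shows that $\int\chi(\phi/\theta)\,p\cos\Phi\,d\phi=o(\theta)$. In contrast,

$$\int\chi(\phi/\theta)f_0\cos\Phi\,d\phi=A\int\chi(\phi/\theta)E\cos^2\Phi\,d\phi\ge cA\theta.$$

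Therefore, uniformly in $\gamma\in\Gamma$,

$$\int_\theta^{2\theta}|h-f_0|\big(x(\phi)\big)\,d\phi\ge cA\theta. \tag{10}$$

*Step 2: Case I.* Let $W$ be the union of these curves. The map $(\phi,\gamma)\mapsto x$ is injective, and its Jacobian has order $\theta^d$. Hence

$$\nu(W)\asymp\theta^{d+1}\delta^{(d-1)/2}=\theta^{2d}\kappa^{(d-1)/2},\qquad\int_W|h-f_0|\,d\nu\ge cA\,\nu(W).$$

Since $A\to\infty$, at least half of this integral comes from the set $\{|h-f_0|>3\}$. On the event of Lemma 3(b), that set has measure at most $Cn\log^2N/N$. The Cauchy–Schwarz inequality gives

$$\|h-f_0\|^2\ge\frac{cA^2\theta^{4d}\kappa^{d-1}N}{n\log^2N}.$$

By (7), this is a contradiction if $c_1$ is small enough.

*Step 3: Case II.* Use the angles $\vartheta_i=\arccos x_i$. A cube of side $c/m$ in $[\theta/2,3\theta]^d$ corresponds to a set of $\nu$-measure at least $c'(\theta/m)^d$. By (8) and a union bound over a grid, with probability tending to one every such cube contains a sample point.

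By (10) with $\gamma=0$, there is a point $\vartheta^*\in[\theta,2\theta]^d$ at which $|p(x)-w(\bar x)|\ge cA$. To localize around it, define

$$\eta(\phi)=\frac{T_m\big(\cos^2(\phi/2)/\cos^2(\theta/8)\big)}{T_m\big(1/\cos^2(\theta/8)\big)}.$$

This is a trigonometric polynomial of degree $m$ with $|\eta|\le\eta(0)=1$. For $\theta/4\le|\phi|\le\pi$ it satisfies $|\eta(\phi)|\le2e^{-cm\theta}$. The function

$$F(\vartheta)=\big(p(x)-w(\bar x)\big)\prod_i\eta(\vartheta_i-\vartheta_i^*)$$

has degree at most $3m$ in each variable, and $\max|F|\ge cA$.

Outside the cube $\|\vartheta-\vartheta^*\|_\infty\le\theta/4$ on the torus, we have $|F|\le m^Ce^{2R-cm\theta}=o(1)$, because $m\theta\gg R$. The maximum of $|F|$ is therefore attained inside this cube. By Bernstein's inequality, $|F|$ is at least half its maximum within distance $1/(6dm)$ of a maximizer. A sample point lies there, and at that point $f_0=w(\bar x)$ and $|h-f_0|\ge cA$.

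It follows that $N\|h-f_0\|_N^2\ge cA^2\gg n$, which contradicts the empirical bound. □

### D. Proof of Theorem 4

Now take $k=\lfloor m/2\rfloor$ and $\delta=N^{-1/d}/\log N$. Then $m\sqrt\delta\ge N^\epsilon/\log^2N$ for large $N$.

By Lemma 1(a), the space $V_k$ contains a function $T_{k-1}(u/(1-\delta))\,G(u)$, where $G$ is bounded above and below by positive constants and has bounded derivatives. Put

$$h(x)=c\,m^{-2r}\,T_{k-1}\Big(\frac{\bar x}{1-\delta}\Big)\frac{G(\bar x)}{Q(\bar x)}.$$

By (4) with $\varrho=1-\delta$, we have $h\in\mathcal H_n$.

Let $f=\zeta(\bar x)h$, where the cutoff $\zeta$ now equals $1$ for $|u|\le1-2\delta$ and vanishes for $|u|\ge1-\delta$. Markov's inequality and the bound $\delta^{-1}\le m^2$ show that $f\in W_\infty^r(L)$ if $c$ is small. Since $N\delta^d\to0$, with probability tending to one $f=h$ at every sample point. Every exact minimizer then agrees with $h$ on the sample.

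This forces $\hat f=h$ almost surely, by a dimension count of the kind used in [17]. Consider the pairs consisting of a parameter vector whose function differs from $h$, and $N$ inputs at which that function agrees with $h$. They form a bounded subanalytic set. The zero set of a nonzero analytic function has dimension at most $d-1$. The set of pairs therefore has dimension at most

$$2n(d+1)+N(d-1)<Nd,$$

and its projection onto the inputs is a null set (see [16] for this dimension theory).

Finally, on the set $\bar x\ge1-\delta/2$, which has measure at least $c\delta^d$, we have $f=0$ and $|h|\ge cm^{-2r}e^{cm\sqrt\delta}$. Thus $\|f-h\|\ge\exp(N^{\epsilon/2})$ for large $N$. □
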